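# Leverage and the Optimal Rate for Occupation Densities with Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax rate for estimating, at a fixed level, the occupation density of price volatility, and that of the noise-to-signal ratio, from about $n$ noisy prices. The setting is that of Zhang, Li, and Bollerslev (2022), with uniformly bounded coefficients and an occupation density that is $1/2$-Hölder in $L_1$. The rate is $n^{-3/56}$, with no logarithmic factor. It is faster than the previous bound $n^{-11/800}$ and slower than the rate $n^{-1/16}$ suggested by Brownian local time. The lower bound holds with continuous volatility, regular sampling and Gaussian white noise. It comes from a rapidly varying leverage effect that conceals a change in the occupation density. The matching estimator combines two pre-averaging windows of different orders. It allows for price jumps of finite variation, volatility jumps of any activity, $\rho$-mixing noise with a stochastic scale, and random sampling.

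**Keywords:** occupation density; minimax rate; leverage effect; microstructure noise; pre-averaging.

**JEL:** C14, C22, C58.

## 1 Introduction

The occupation density of volatility records how long an asset stays at each level of risk during a fixed period. It must be inferred from prices, which carry microstructure noise at the highest frequencies. We determine how accurately this can be done.

Li, Todorov, and Tauchen (2013) introduced kernel estimators of this density for prices observed without noise. When the density has the Hölder exponent $1/2$ of Brownian local time, their error bound is $n^{-1/20}$. Christensen, Thyrsgaard, and Veliyev (2019) estimate the corresponding distribution function under noise. Zhang, Li, and Bollerslev (2022), henceforth ZLB, estimate the density itself under dependent noise, jumps, leverage and random sampling. They also treat the ratio of noise volatility to price volatility, which they interpret as a measure of informational asymmetry. For exponent $1/2$, their Theorems 1 and 2 give the rate $n^{-11/800}$, with blocks of length $n^{-11/80}$. They leave the optimal rate open, and we know of no published lower bound.

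There is a natural guess. Noisy prices resolve volatility on the time scale $n^{-1/4}$. The optimal error for Brownian local time based on $N$ equally spaced observations is $N^{-1/4}$ (Jacod (1998), Ivanovs and Podolskij (2020)). Together these facts suggest $n^{-1/16}$.

We show that this rate cannot be attained uniformly. Under a uniform version of ZLB's assumptions with exponent $1/2$, the minimax rate at a fixed level is $n^{-3/56}$, both for price volatility and for the ratio.

The exponent results from two features of ZLB's model. First, the leverage coefficient need only be bounded and adapted. Volatility may therefore respond to squared efficient returns, and hence to the very errors that are made in estimating it. This response can offset, in the law of the data, a change in the time that volatility spends near a given level. Second, the noise shocks are independent of the efficient price and its volatility. Volatility cannot respond to them, so the concealment is imperfect. A deliberately short pre-averaging window exposes it, because most of the error of such an estimator comes from the noise. The optimal rate balances these two effects.

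Several ingredients have precedents. Feedback from squared returns is the mechanism behind Nelson's (1990) GARCH diffusion limit. That correlation between state and observation errors can be traded against state variance is familiar from the innovations form of the Kalman filter (Anderson and Moore (1979)). The reduction to Gaussian experiments on short blocks follows Gloter and Jacod (2001) and Reiß (2011). Our estimator uses pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter (2009)), truncation (Mancini (2001)), and products of differences related to those of Li and Linton (2022). Its correction terms are in the tradition of Bickel and Ritov (1988) and Jacod and Rosenbaum (2013).

Section 2 describes the model. Section 3 gives the lower bound and the estimator. Section 4 concludes, and the proofs are in Section 5.

## 2 Setting and assumptions

### 2.1 Prices and occupation densities

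On a space with filtration $(\mathcal F_t)$, the efficient log-price is
$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int \mathsf d(s,z)\,\mu(ds,dz),$$
where $W$ is a Brownian motion and $\mu$ is a Poisson measure with compensator $dt\otimes\nu(dz)$. We observe the sampling times $T_j\le1$ and the prices
$$Y_j=X_{T_j}+\gamma_{T_j}\chi_j .$$
The noise-to-signal ratio is $\varphi=\gamma/\sigma$. For $Z\in\{\sigma,\varphi\}$, the occupation density $f_Z$ is defined by $\int_0^1G(Z_t)\,dt=\int G(y)f_Z(y)\,dy$ for bounded Borel $G$. The target is the random variable $f_Z(x)$ at a fixed $x>0$.

### 2.2 Regularity conditions

Fix $K\ge1$ and constants $K_p\ge1\vee\mathbb E|N(0,1)|^p$, $p\in\mathbb N$.

**Assumption 1.** *The times $0=T_0<T_1<\cdots$ are stopping times. For all $j$ and $p$,*
$$\mathbb E[T_{j+1}-T_j\mid\mathcal F_{T_j}]\ge (Kn)^{-1},\qquad \mathbb E[(T_{j+1}-T_j)^p\mid\mathcal F_{T_j}]\le K_pn^{-p}.$$

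**Assumption 2.** *The sequence $(\chi_j)$ is stationary and independent of $\mathcal F_\infty$. It has mean zero, variance one, moments $\mathbb E|\chi_j|^p\le K_p$, and $\rho$-mixing coefficients $\rho_k\le Kk^{-4}$.*

**Assumption 3.** *(i) $|b|\le K$ and $|\mathsf d(t,z)|\le\Gamma(z)\le K$, where $\Gamma$ is deterministic and $\int\Gamma\,d\nu\le K$.*

*(ii) $\sigma$ and $\gamma$ are Itô semimartingales with values in $[1/K,K]$. Their drift and Brownian coefficients are adapted and bounded by $K$. The coefficients of their compensated jumps are bounded by a deterministic $\tilde\Gamma(z)$ with $\int\tilde\Gamma^2d\nu\le K$.*

**Assumption 4.** *$f_Z$ exists, and $\mathbb E|f_Z(y)-f_Z(y')|\le K|y-y'|^{1/2}$ for all $y,y'$.*

Let $\mathcal P_n^Z$ be the class of models satisfying Assumptions 1–4. After localization, ZLB's Assumptions 1–4 with $\Delta_n=1/n$ and exponent $1/2$ imply these conditions for suitable constants. The two models in our lower bound also satisfy ZLB's remaining requirements, with constant sampling intensity and zero drift. Imposing those requirements would therefore not change the rate.

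## 3 The optimal rate

### 3.1 A lower bound via leverage

**Theorem 1.** *Let $Z\in\{\sigma,\varphi\}$ and $x>0$. There are $K_0,c_*>0$ such that, for $K\ge K_0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{\mathbb P\in\mathcal P_n^Z}\mathbb P\big(|\hat f-f_Z(x)|\ge c_*n^{-3/56}\big)\ge\frac1{10},$$
*where the infimum is over all estimators. For each $n$, the supremum may be restricted to two models with $T_j=j/n$, $b=0$, no jumps, $\gamma=1$ and i.i.d. standard normal $\chi_j$.*

When $\gamma=1$ we have $f_\varphi(x)=x^{-2}f_\sigma(1/x)$, and Assumption 4 passes from $\sigma$ to $\varphi$ with a larger constant. It thus suffices to construct the two models, $\mathbb P_0$ and $\mathbb P_1$, for $Z=\sigma$.

Fix a small $\kappa\in(0,1]$. Let $M$ be the least even integer with $M^2\ge\sqrt n/\kappa$, and set
$$L=1/M,\qquad h=L^2,\qquad J=\lceil L^{-1/7}\rceil,\qquad \delta=\kappa L^{3/7},\qquad \ell=1/(32\sqrt J).$$
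Divide $[0,1]$ into $M$ *cells* with endpoints $t_i=iL$. Divide each cell into $M$ *blocks* of length $h$, and each block into $J$ equal *steps*.

Let $B,B',B''$ be independent Brownian motions, and put $W=(B+B')/\sqrt2$. Define
$$g(y)=\frac16\Big(\frac{e^2}{16}\cos2y-e^{1/2}\cos y+\frac{15}{16}\Big).$$
Then $|g'|\le1/2$. For $\xi\sim N(0,1)$, the Hermite polynomials satisfy $\mathbb E[\cos(t\xi)\mathrm{He}_{2m}(\xi)]=(-t^2)^me^{-t^2/2}$. Hence
$$g=\tfrac1{16}\mathrm{He}_2+\sum_{m\ge6}g_m\mathrm{He}_m. \tag{3.1}$$
Let $\theta_t=\mathbb E[g'(\xi)\mid B_s,\ s\le t]$, where $\xi$ is now the standardized increment of $B$ over the step containing $t$. Then $|\theta|\le1/2$. By the Clark–Ocone formula, the integral of $\theta\,dB$ over the step equals $(h/J)^{1/2}g(\xi)$.

Choose smooth $[0,1]$-valued functions $\psi$ and $\pi$. The function $\psi$ is supported in $[-1,1]$ and has $\psi''(0)<0$. The function $\pi\not\equiv0$ has compact support in $(0,1/2)$.

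Under $\mathbb P_\lambda$, $\lambda\in\{0,1\}$, we build a martingale $U$ cell by cell, starting from an independent $U_0\sim N(0,1)$. Write $S_i=U_{t_i}$ and $\psi_i=\lambda\psi(S_i/\delta)$. On $[t_i,t_{i+1}]$, let the clock $A$ be the inverse of
$$\tau\mapsto\tau+\ell L\,\psi_i\,\pi\big((\tau-t_i)/L\big). \tag{3.2}$$
Thus $A_{t_i}=t_i$ and $A'=1+O(\ell)$. At the start $t$ of each block in this cell, use independent randomization to draw a sign $\varsigma=\pm1$ with conditional mean
$$\psi_i\,\pi\big((A_t-t_i)/L\big)=(t-A_t)/(\ell L). \tag{3.3}$$
Hold the sign fixed over the block, and set
$$dU_t=\varsigma\,\theta_t\,dB_t+(A'_t-\theta_t^2)^{1/2}dB''_t,\qquad \sigma_t=\Lambda(U_t),\qquad X_t=\int_0^t\sigma_s\,dW_s .$$
Here $\Lambda$ is a fixed smooth function with $\Lambda'>0$. It equals $xe^u$ for $|u|\le u_0$, for some $u_0>0$, and $\Lambda'(u)$ is proportional to $u^{-2}$ for large $|u|$. Its range lies in a short compact interval $I\subset(0,\infty)$ around $x$, specified in Lemma 3.

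In both models $\langle U\rangle=A$, so $U$ is a Brownian motion run on an almost uniform clock. Under $\mathbb P_1$ the clock lags by about $\ell L$ when $\sigma$ is near $x$. This changes $f_\sigma(x)$ by about $\ell L/\delta^2$, and Assumption 4 permits a change of order $\delta^{1/2}$.

The biased signs create a leverage effect that cancels the lag in the law of the data, except for a squared Hellinger distance of order $J^{-4}$ per cell. About $\delta/L$ cells are affected. The exponent in Theorem 1 solves
$$\frac{L}{\delta^2\sqrt J}\asymp\delta^{1/2},\qquad \frac{\delta}{LJ^4}\asymp1,\qquad L\asymp n^{-1/4}.$$

### 3.2 An estimator that attains the bound

We now use the same orders of magnitude with simpler constants:
$$M=\lceil n^{1/4}\rceil,\quad L=1/M,\quad J=L^{-1/7},\quad\delta=L^{3/7},\quad k_1=M^2,\quad k_2=\lceil M^2/J\rceil .$$
The cells are $I_i=(t_i,t_{i+1}]$, with $t_i=iL$. For $k\in\{k_1,k_2\}$, let $\bar Y_1,\dots,\bar Y_p$ be the means of the successive complete groups of $k$ observations in $I_i$. Write $[y]_u=(-u)\vee(y\wedge u)$, and define
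$$\hat S_i(k)=\frac1{2L}\sum_{j=5}^{p-3}[\bar Y_{j+1}-\bar Y_{j-1}]_u\,[\bar Y_{j+3}-\bar Y_{j-3}]_u,\qquad u=n^{1/200}k^{-1/2}.$$
The four groups in each product are separated from one another, so no correction for noise bias is needed.

For $Z=\sigma$, put
$$c=\sigma^2,\qquad y_*=x^2,\qquad \hat c_i=\hat S_i(k_1),\qquad \tilde c_i=\hat S_i(k_2).$$
For $Z=\varphi$, put $c=\sigma^2/\gamma^2$ and $y_*=x^{-2}$, and divide both estimators by
$$\hat\gamma_i^2=K^{-2}\vee\Big(K^2\wedge\frac1{2L}\sum_j(T_{j+1}-T_j)(Y_{j+m}-Y_j)^2\Big),\qquad m=\lceil n^{1/8}\rceil .$$
This sum runs over the $j$ for which $T_{j-k_2}$ and $T_{j+m}$ both lie in $I_i$.

Let $H$ be a smooth probability density supported in $[-1,1]$, and let $F(y)=\delta^{-1}H((y-y_*)/\delta)$. We write $F[y_0,\dots,y_q]$ for divided differences, so that $F[a,d]=(F(d)-F(a))/(d-a)$ and $F[a,a]=F'(a)$. With $a_i=\hat c_{i-1}$ and $d_i=\hat c_{i+1}$, define
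$$\hat f_c=L\sum_{i=1}^{M-2}\Big\{F(a_i)+F'(a_i)(\hat c_i-a_i)+\big(F[a_i,d_i]-F'(a_i)\big)(\tilde c_i-a_i)\Big\}. \tag{3.4}$$
Finally, set $\hat f_\sigma(x)=2x\hat f_c$ in the first case and $\hat f_\varphi(x)=2x^{-3}\hat f_c$ in the second.

**Theorem 2.** *For $Z\in\{\sigma,\varphi\}$, every $x>0$, and any constants in Assumptions 1–4,*
$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_n^Z}\mathbb P\big(|\hat f_Z(x)-f_Z(x)|>Rn^{-3/56}\big)=0 .$$

The first term in (3.4) is a plug-in estimator of ZLB's type, and the second is its linear correction. The third replaces the tangent to $F$ by the chord through a past and a future estimate. This removes the second-order bias, including the part due to volatility jumps.

The slope of the chord depends on future volatility, which may have responded to the current estimation error. For this reason the third term uses the short window. The part of the error of $\tilde c_i$ to which volatility can respond has variance only $O(L/J)$. The cost is a noise-driven part with variance $O(LJ^3)$. The leading errors in the proof are
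$$\delta^{1/2},\qquad\frac{L^{3/2}}{\delta^3},\qquad\frac{L}{\delta^2\sqrt J},\qquad\Big(\frac{L^3J^3}{\delta^5}\Big)^{1/2},$$
and each equals $L^{3/14}\asymp n^{-3/56}$.

## 4 Conclusion

Under Assumptions 1–4, ZLB's rate for price volatility and for the noise-to-signal ratio can be improved to $n^{-3/56}$, and no further. This is a minimax statement. The two least favorable models depend on $n$, and their leverage coefficient, though bounded, varies rapidly. A uniformly faster rate requires an assumption that excludes them. We have not determined the optimal rate for other Hölder exponents, or for the occupation density of $\gamma$.

## 5 Proofs

Throughout, $n$ is large, $\|\cdot\|_p$ is the $L_p$ norm, and $C$ is a constant that depends neither on $n$ nor on the model. Notation introduced in either subsection is local to it.

### 5.1 Proof of Theorem 1

We use the notation of Section 3.1. Note that $nh^2\le\kappa^2\le1$, and that a step contains at most $2nh/J$ observations. The constants in Lemmas 2–4 do not depend on $\kappa$.

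By the Dambis–Dubins–Schwarz theorem, $U_t=\beta_{A_t}$ for a Brownian motion $\beta$ with $\beta_0\sim N(0,1)$. In particular $S_i=\beta_{t_i}$, and every $\beta_\tau$ has a density bounded by $1/2$. Let $\mathsf L^a_\tau$ be the local time of $\beta$, let $p_t$ be the $N(0,t)$ density, and put
$$Q(a)=L\sum_{i<M}p_L(S_i-a).$$

The first lemma shows that the two models are admissible and that their targets are separated.

**Lemma 1.** *(a) For $K$ large enough, $\mathbb P_0,\mathbb P_1\in\mathcal P_n^\sigma$.*

*(b) There are numbers $D_n\asymp L^{3/14}$ such that, under $\mathbb P_\lambda$,*
$$\|Q(0)-\mathsf L_1^0\|_2+\|xf_\sigma(x)-(1+\lambda D_n)Q(0)\|_2\le CL^{1/4}.$$

**Proof.** For functions $\Psi$ and $w$, set
$$\Xi(a)=\sum_{i<M}\Psi(S_i)\int_{t_i}^{t_{i+1}}w\Big(\frac{\tau-t_i}L\Big)\,d\mathsf L^a_\tau .$$
By (3.2), $f_U(a)=\mathsf L_1^a+\lambda\ell\,\Xi(a)$ with $(\Psi,w)=(\psi(\cdot/\delta),\pi')$. The choice $(\Psi,w)=(1,1)$ gives $\Xi(a)=\mathsf L_1^a$. We treat both choices together.

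Given the past at $t_i$, the $i$th summand has mean $LG_a(S_i)$, where
$$G_a(y)=\Psi(y)\int_0^1w(s)\,p_{sL}(y-a)\,ds .$$
Let $m(a)=\int G_a(y)\,dy$ and $R(a)=\Xi(a)-m(a)Q(a)$. We claim that
$$\|R(a)\|_2\le CL^{1/4},\qquad\|R(a)-R(b)\|_2\le C|a-b|^{1/2}. \tag{5.1}$$

Consider first the centered summands, which are martingale differences. The local time at $a$ accumulated between $t_i$ and $\tau\le t_{i+1}$ has mean at most $CL$. From any fixed starting point its mean is at most $C\sqrt L$. By the Markov property, its second moment is at most $CL^{3/2}$.

For $a<b$, Tanaka's formula expresses half the difference of the two local times as an increment of $a\vee(\beta\wedge b)$ minus $\int1_{(a,b]}(\beta)\,d\beta$. Since $\beta$ has bounded densities, both terms have second moment at most $CL|a-b|$. Integrating by parts against $w$ and summing over the $M$ cells gives the bounds (5.1) for the centered part.

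The rest of $R(a)$ is $L\sum_iG_a^\circ(S_i)$, where $G_a^\circ=G_a-m(a)p_L(\cdot-a)$ has integral zero. The functions $L\sum_{j=1}^Np_{jL}$ are uniformly Lipschitz. Indeed, $t\mapsto|p_t'(y)|$ is unimodal, has integral at most one, and is at most $C/L$ for $t\ge L$. Expanding the square and using the Markov property, we get for any $G$ with integral zero
$$\mathbb E\Big(L\sum_iG(S_i)\Big)^2\le C\int|G|\,dy\ \Big(L\sup|G|+\int|y-a|\,|G(y)|\,dy\Big). \tag{5.2}$$
Since $|m|\le C$ and $|m'|\le C/\delta\le CL^{-1/2}$,
$$|G_a^\circ(y)|+\sqrt L\,|\partial_aG_a^\circ(y)|\le CL^{-1/2}e^{-(y-a)^2/(4L)}\qquad(y\ne a).$$
Thus (5.2) is at most $C\sqrt L$ for $G=G_a^\circ$. For $G=G_a^\circ-G_b^\circ$ and $|a-b|\le\sqrt L$, it is at most $C|a-b|^2/\sqrt L\le C|a-b|$. For $|a-b|>\sqrt L$ the first bound suffices. This proves (5.1).

For $(\Psi,w)=(1,1)$ we have $m=1$, so $\|Q(a)-\mathsf L_1^a\|_2\le CL^{1/4}$. The Tanaka argument on $[0,1]$ shows that $a\mapsto\mathsf L^a_1$ is bounded and $1/2$-Hölder in $L_2$. By (5.1), so is $Q$.

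For the other choice, integration by parts and the heat equation give
$$m(a)=-\frac L2\int_0^1\pi(s)\,(p_{sL}*\Psi'')(a)\,ds .$$
Hence $|m|\le CL\delta^{-2}$ and $|m'|\le CL\delta^{-3}$, so that
$$\ell\,|m(a)-m(b)|\le C\ell L\delta^{-5/2}|a-b|^{1/2}\le C|a-b|^{1/2}.$$
Therefore $f_U$ is bounded and $1/2$-Hölder in $L_2$. Since $L/\delta^2\to0$,
$$D_n:=\ell\, m(0)\sim-\tfrac12\ell L\delta^{-2}\psi''(0)\int\pi\ \asymp\ L^{3/14}.$$
Part (b) follows because $f_\sigma(\Lambda(a))=f_U(a)/\Lambda'(a)$.

For (a), only Assumption 4 needs proof. The variable $f_U(a)$ vanishes unless $\sup_{\tau\le1}|\beta_\tau|\ge|a|$, which has probability at most $Ce^{-a^2/8}$. By the Cauchy–Schwarz inequality, for $|a-b|\le1$,
$$\mathbb Ef_\sigma(\Lambda(a))\le Ce^{-a^2/32},\qquad\mathbb E|f_\sigma(\Lambda(a))-f_\sigma(\Lambda(b))|\le Ce^{-a^2/32}|a-b|^{1/2}.$$
Moreover $|\Lambda(a)-\Lambda(b)|\ge(|a-b|\wedge1)/(C(1+a^2))$ for all $b\in[-\infty,\infty]$. Use the second bound when $|a-b|\le1$. Otherwise use the first at each of the two points, noting that $f_\sigma=0$ outside the range of $\Lambda$. *Q.E.D.*

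We next freeze the volatility on blocks. Let $\sigma^\circ_t$ be the value of $\sigma$ at the start of the current block. Put $X^\circ=\int\sigma^\circ dW$ and $Y_j^\circ=X^\circ_{j/n}+\chi_j$.

**Lemma 2.** *Under either model, the laws of $(U,Y)$ and $(U,Y^\circ)$ are within $C\sqrt\kappa$ in total variation.*

**Proof.** Let $R$ solve $dR=(\sigma-\sigma^\circ)\,dW-\sqrt n\,R\,dt$ with $R_0=0$. Then $\mathbb ER_t^2\le Ch/\sqrt n$, and
$$X^\circ+R=\int\sigma\,\frac{dB+d\tilde B'}{\sqrt2},\qquad\tilde B'=B'-\sqrt{2n}\int\frac{R_t}{\sigma_t}\,dt .$$
We use Föllmer's inequality (see Lehec (2013)): the law of a Brownian motion plus an adapted drift $\int v\,dt$ has relative entropy at most $\frac12\mathbb E\int v^2dt$ with respect to Wiener measure.

Apply it to $\tilde B'$, conditionally on all sources of randomness other than $B'$. These determine $U$. It follows that the law of $(U,(Y_j^\circ+R_{j/n})_j)$ has relative entropy at most $Ch\sqrt n\le C\kappa$ with respect to that of $(U,Y)$.

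Given $\mathcal F_\infty$, the vector $(Y_j^\circ+R_{j/n})_j$ is a Gaussian shift of $Y^\circ$. The expected relative entropy is $\frac12\sum_j\mathbb ER_{j/n}^2\le C\kappa$. Two applications of Pinsker's inequality finish the proof. *Q.E.D.*

Consider a single block, shifted to $[0,h]$, with observation times $\tau_j$ and frozen volatility $s\in I$. Its data, augmented by the increment of $X^\circ$, are
$$D=\big(sW_h,\ (sW_{\tau_j}+\chi_j)_j\big).$$
The vectors $D$ from all blocks determine $(Y_j^\circ)_{j\ge1}$. Let $V$ be the path of increments of $B$ on the block, and let $q_s(D\mid V)$ be the conditional density of $D$. Write $W(e)=\int e\,dW$ and $B(e)=\int e\,dB$. With $e_1,\dots,e_J$ the $L_2$-normalized indicators of the steps, set
$$\zeta=J^{-1/2}\sum_{j\le J}g(B(e_j)).$$
The next lemma shows that, seen through the data, $\zeta$ is almost a multiple of the score.

**Lemma 3.** *If $I$ is short enough, the following hold uniformly in $n$, the block and $s,s'\in I$, with norms taken under volatility $s$.*

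*(a) The ratio $q_{s'}/q_s$ and its first three derivatives in $s'$ are bounded in $L_4$.*

*(b) With $\mathsf S=\mathbb E[s\,\partial_s\log q_s\mid D]$, we have $\|\mathbb E[\zeta\mid D]-\ell\,\mathsf S\|_2\le CJ^{-2}$.*

**Proof.** (a) By a fixed linear map, replace $W_{\tau_j}$ in $D$ by the bridge $W_{\tau_j}-\tau_jW_h/h$, diagonalize the covariance of the bridge, and rescale. The coordinates become
$$s\sqrt{v_j}\,(V_j+V_j')+\sqrt{1-v_j}\,\chi_j' .$$
Here all variables are independent standard normals, the $V_j$ come from $B$, $0\le v_j\le1$, and $\sum_jv_j\le1+2nh^2\le3$.

Put $w_j(s)=1-v_j+s^2v_j$. For standard normals $N_j$ independent of each other and of $V$,
$$\log\frac{q_{s'}}{q_s}=\frac12\sum_j\Big\{\log\frac{w_j(s)}{w_j(s')}+N_j^2-\frac{\big((s-s')\sqrt{v_j}\,V_j+\sqrt{w_j(s)}\,N_j\big)^2}{w_j(s')}\Big\}.$$
In each of the first three $s'$-derivatives, the coefficients of $1$, $V_j^2$ and $N_j^2$ are $O(v_j)$, and that of $V_jN_j$ is $O(\sqrt{v_j})$. These derivatives are therefore Gaussian quadratic forms with bounded mean and variance, so each of their moments is bounded.

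The log-ratio itself is such a form, with mean and standard deviation $O(|s-s'|)$. Its exponential is thus bounded in $L_8$ when $I$ is short. Hölder's inequality gives (a).

(b) Let $\Pi$ be the orthogonal projection onto the linear span of the coordinates of $D$. For a standard normal $\xi$ jointly Gaussian with $D$, the conditional expectation $\mathbb E[\mathrm{He}_m(\xi)\mid D]$ is the Wick power ${:}(\Pi\xi)^m{:}$. Wick powers of different orders are orthogonal, and $\mathbb E[{:}G^m{:}\ {:}G'^m{:}]=m!\operatorname{Cov}(G,G')^m$.

The noisy bridge observations are independent of $W_h$, and their covariance matrix is at least the identity. Hence
$$\operatorname{Var}(\Pi W(e))\le s^2\sum_j\langle e,1_{[0,\tau_j]}\rangle^2\qquad\text{whenever }\textstyle\int e=0. \tag{5.3}$$
Splitting off the constant component of $e_j$ gives
$$\operatorname{Var}(\Pi W(e_j))\le\frac1J+\frac{Cnh^2}J\le\frac CJ .$$
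Also $\Pi B(e_j)=\Pi W(e_j)/\sqrt2$. The terms of order $m\ge6$ in (3.1) therefore contribute a variance of at most $J^{-1}J^2(C/J)^6$ to $\mathbb E[\zeta\mid D]$. Thus
$$\Big\|\mathbb E[\zeta\mid D]-\ell\sum_{j\le J}{:}(\Pi W(e_j))^2{:}\Big\|_2^2\le CJ^{-5}. \tag{5.4}$$

Complete $e_1,\dots,e_J$ to an orthonormal basis of the space spanned by them and the functions $1_{[0,\tau_j]}$. The score for $\log s$ based on $D$ is the conditional expectation of any complete-data score. Taking the variables $sW(e)$ as the latent data gives
$$\mathsf S=\sum_e{:}(\Pi W(e))^2{:},$$
where $e$ runs over this basis.

Let $E$ be the space of functions with integral zero on every step. It contains the added basis vectors. Their contribution to $\mathsf S$ has variance at most $2\operatorname{tr}(\mathsf G^2)$, where $\mathsf G$ is the operator of the quadratic form $\operatorname{Var}(\Pi W(e))$ on $E$.

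Let $\mathsf A$ be the operator of the right side of (5.3) on $E$. For $e\in E$, the number $\langle e,1_{[0,\tau_j]}\rangle$ depends only on the restriction of $e$ to the step containing $\tau_j$. So $\mathsf A$ is block diagonal with $J$ blocks, each of trace at most $C(nh/J)(h/J)\le CJ^{-2}$. Since $0\le\mathsf G\le\mathsf A$,
$$\operatorname{tr}(\mathsf G^2)\le\operatorname{tr}(\mathsf A^2)\le CJ^{-3}.$$
Multiplying by $\ell^2$ and using (5.4) proves (b). *Q.E.D.*

The following lemma contains the cancellation between the clock and the leverage effect.

**Lemma 4.** *Let $D_1,\dots,D_M$ be the block data in cell $i$. Given $S_i$ with $|S_i|\le\delta$, the laws of $(D_1,\dots,D_M,S_{i+1})$ under $\mathbb P_0$ and $\mathbb P_1$ have squared Hellinger distance at most $C(L+J^{-4})$.*

**Proof.** Put $\varepsilon=\sqrt L=M^{-1/2}$ and $z_l=(U_{t_i+lh}-S_i)/\varepsilon$. Under $\mathbb P_1$, let $r_l\in[0,1]$ be the mean of the sign on block $l$, and let $v_l$ be the average of $A'$ on that block. By (3.3),
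$$r_1=0,\qquad r_l=0\ \ (l>M/2),\qquad\varepsilon^2(v_l-1)=-\ell\,(r_{l+1}-r_l). \tag{5.5}$$

We join the two models by a family indexed by $\lambda\in[0,1]$. At stage $l$, draw independently $V_l$, a standard normal $N_l$, and a sign $\varsigma_l$ with mean $\lambda r_l$. Draw $D_l$ from $q_s(\cdot\mid V_l)$ with $s=\Lambda(S_i+\varepsilon z_{l-1})$. Then set
$$z_l=z_{l-1}+\varepsilon\xi_l,\qquad\xi_l=\varsigma_l\zeta_l+s_lN_l,\qquad s_l^2=1+\lambda(v_l-1)-\frac1h\int_{\text{block }l}\theta_t^2\,dt .$$
Both $\zeta_l$ and $s_l$ are functions of $V_l$. We have $1/2\le s_l\le2$, and $\zeta_l$ is uniformly sub-Gaussian. Let $\mathcal G_l$ be the history through stage $l$.

Fix $\lambda$ and a bounded function $\Phi$ of $(D_1,\dots,D_M,z_M)$. We shall prove
$$\Big|\frac d{d\lambda}\mathbb E\Phi\Big|\le C(\varepsilon+J^{-2})\|\Phi\|_2. \tag{5.6}$$
Let $u_l(z)$ be the expected value of $\Phi$ when $D_1,\dots,D_l$ are held fixed and the chain is restarted from $z$ after stage $l$. Below, $l\le M/2$.

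*Step 1: bounds on $u_l$.* We claim that, for $0\le m\le3$, all real $a$, and all square-integrable martingale differences $(\mu_l)$,
$$|u_l^{(m)}(z_l+a)|\le e^{C(1+a^2)}\,\mathbb E[\Phi^2\mid\mathcal G_l]^{1/2}, \tag{5.7}$$
$$\Big|\sum_{l\le M/2}\mathbb E[\mu_lu_l^{(m)}(z_l)]\Big|\le C\|\Phi\|_2\Big(\sum_l\|\mu_l\|_2^2\Big)^{1/2}. \tag{5.8}$$

Let $w_j=1\wedge2(1-j/M)$. Start the chain from $z_l+a$, and subtract $aw_j$ from its value at each stage $j\ge l$. The resulting chain starts from $z_l$ and has the same data and endpoint. Therefore
$$u_l(z_l+a)=\mathbb E\Big[\Phi\prod_{j>l}\varrho_j(a)\Bigm|\mathcal G_l\Big],$$
where
$$\varrho_j(a)=\frac{q_{\Lambda(S_i+\varepsilon z_{j-1}+\varepsilon aw_{j-1})}}{q_{\Lambda(S_i+\varepsilon z_{j-1})}}(D_j\mid V_j)\ e^{b_jN_j-b_j^2/2},\qquad b_j=\frac{2\varepsilon a}{s_j}1_{\{j>M/2\}} .$$
The factor $\varrho_j$ does not depend on $l$, and it depends on $a$ only through $\varepsilon a$. By Lemma 3(a), $\varrho_j-1$ and its first three derivatives have $\mathcal G_{j-1}$-conditional mean zero and conditional second moment at most $C\varepsilon^2(1+a^2)e^{C\varepsilon^2a^2}$.

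Let $\mathbf R_j$ be the vector of derivatives of orders $0,\dots,3$ of the product up to stage $j$. By Leibniz's rule, $\mathbf R_j=\mathbf R_{j-1}+\mathbf G_j\mathbf R_{j-1}$, where the entries of the matrix $\mathbf G_j$ have the conditional moments just described. Hence
$$\mathbb E[|\mathbf R_j|^2\mid\mathcal G_{j-1}]\le e^{C\varepsilon^2(1+a^2)}|\mathbf R_{j-1}|^2 .$$
As $M\varepsilon^2=1$, the Cauchy–Schwarz inequality gives (5.7).

For (5.8), set $\mu_l=0$ for $l>M/2$. Let $\mathbf R_j$ instead collect the derivatives at $a=0$ of $\sum_{l\le j}\mu_l\prod_{l<j'\le j}\varrho_{j'}(a)$. It satisfies the same recursion, with $\mu_j$ added to the first coordinate. Thus
$$\mathbb E|\mathbf R_j|^2\le(1+C\varepsilon^2)\,\mathbb E|\mathbf R_{j-1}|^2+2\|\mu_j\|_2^2,$$
and (5.8) follows.

*Step 2: the derivative in $\lambda$.* Write $O(\varepsilon^3)$ for a term bounded by $C\varepsilon^3\|\Phi\|_2$. By (5.7) and Hölder's inequality, all Taylor remainders below have this form.

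By the heat equation, varying $s_l^2$ contributes $\frac12\varepsilon^2(v_l-1)\alpha_l$, where $\alpha_l=\mathbb Eu_l''(z_l)$. Varying the law of $\varsigma_l$ contributes
$$\frac{r_l}2\,\mathbb E\big[u_l(z_{l-1}+\varepsilon\zeta_l+\varepsilon s_lN_l)-u_l(z_{l-1}-\varepsilon\zeta_l+\varepsilon s_lN_l)\big].$$
Expand this around $z_{l-1}$. The second-order term is linear in $N_l$ and has mean zero. By (5.5),
$$\frac d{d\lambda}\mathbb E\Phi=\sum_{l\le M/2}\Big\{r_l\,\varepsilon\,\mathbb E[\zeta_lu_l'(z_{l-1})]-\frac\ell2(r_{l+1}-r_l)\alpha_l+O(\varepsilon^3)\Big\}. \tag{5.9}$$

*Step 3: cancellation.* For $k=1,2$, let $\mathsf S_l^{(k)}=\partial_y^kq_{\Lambda(y)}/q_{\Lambda(y)}$, evaluated at $(D_l\mid V_l)$ and $y=S_i+\varepsilon z_{l-1}$. These variables are bounded in $L_4$ and have mean zero given $(\mathcal G_{l-1},V_l,\varsigma_l,N_l)$. Differentiating twice the equation that expresses $u_{l-1}$ through $u_l$ gives
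$$\alpha_{l-1}=\alpha_l+2\varepsilon\,\mathbb E[\mathsf S_l^{(1)}u_l'(z_l)]+\varepsilon^2\,\mathbb E[\mathsf S_l^{(2)}u_l(z_l)]. \tag{5.10}$$

Define
$$\eta_l=\mathbb E[\zeta_l-\ell\,\mathsf S_l^{(1)}\mid\mathcal G_{l-1},D_l].$$
These are martingale differences, bounded in $L_4$. Lemma 3(b) applies when $|S_i+\varepsilon z_{l-1}|\le u_0$. By Chebyshev's inequality this condition fails with probability at most $C\varepsilon^2$. Hence
$$\|\eta_l\|_2\le C(J^{-2}+\varepsilon).$$

Since $u_l'(z_{l-1})$ is determined by $\mathcal G_{l-1}$ and $D_l$, we may replace $\zeta_l$ in (5.9) by $\ell\,\mathsf S_l^{(1)}+\eta_l$. Expanding $u'_l(z_{l-1})$ around $z_l$ and using (5.10), we obtain
$$\begin{aligned}\varepsilon\,\mathbb E[\zeta_lu_l'(z_{l-1})]={}&\frac\ell2(\alpha_{l-1}-\alpha_l)+\varepsilon\,\mathbb E[\eta_lu_l'(z_l)]-\frac{\ell\varepsilon^2}2\,\mathbb E[\mathsf S_l^{(2)}u_l(z_l)]\\&-\varepsilon^2\,\mathbb E\big[(\ell\,\mathsf S_l^{(1)}+\eta_l)\,\xi_l\,u_l''(z_l)\big]+O(\varepsilon^3).\end{aligned}$$
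Insert this into (5.9). The terms in $\alpha$ telescope:
$$\frac\ell2\sum_{l\le M/2}(r_l\alpha_{l-1}-r_{l+1}\alpha_l)=0 .$$
By (5.8), the second and third terms sum to at most $C(\max_l\|\eta_l\|_2+\varepsilon)\|\Phi\|_2$ in absolute value.

In the fourth term, $(\ell\,\mathsf S_l^{(1)}+\eta_l)\xi_l$ is the sum of a martingale difference bounded in $L_2$ and $\mathbb E[\eta_l\xi_l\mid\mathcal G_{l-1}]$. The latter has $L_2$ norm at most $C\|\eta_l\|_2$. Applying (5.8) to the first part and (5.7) to the second gives the same bound. The remainders total at most $C\varepsilon\|\Phi\|_2$. This proves (5.6).

*Step 4: the Hellinger distance.* For every $\lambda$, the vector $(D_1,\dots,D_M,z_M)$ has a positive density. Take a finite partition into non-null sets $E_k$, with probabilities $P_k(\lambda)$. At a given $\lambda$, apply (5.6) to $\Phi=\sum_k(P_k'/P_k)1_{E_k}$. This gives $\sum_kP_k'^2/P_k\le C(L+J^{-4})$. Integrating in $\lambda$,
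$$\sum_k\big(P_k(1)^{1/2}-P_k(0)^{1/2}\big)^2\le C(L+J^{-4}).$$
The supremum of the left side over partitions is the squared Hellinger distance. *Q.E.D.*

**Proof of Theorem 1.** The block data of successive cells, together with the values $S_i$, form a Markov chain. Its kernels under the two models agree unless $|S_i|\le\delta$. The expected number of such cells is at most $\delta M$. Their number therefore exceeds $N=\lceil20\delta M\rceil$ with probability at most $1/20$.

Consider the chain that uses the $\mathbb P_1$-kernel in the first $N$ such cells and the $\mathbb P_0$-kernel afterwards. It is within $1/20$ of the $\mathbb P_1$-chain in total variation. By Lemma 4 and backward induction, its Hellinger affinity with the $\mathbb P_0$-chain is at least
$$\big(1-C(L+J^{-4})\big)^N\ge1-C\kappa .$$
With Lemma 2, the two laws of $((S_i)_i,Y)$ are thus within $1/20+C\sqrt\kappa$ in total variation. Fix $\kappa$ so that this is at most $1/10$.

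By the arcsine law, $\mathbb P(\mathsf L_1^0>0)=1/2$. By Lemma 1(b), there is then $c_1>0$ such that $\mathbb P_0(Q(0)>c_1)\ge2/5$ for large $n$. For any estimator $\hat f$, the events
$$E_\lambda=\big\{Q(0)>c_1,\ |x\hat f-(1+\lambda D_n)Q(0)|<c_1D_n/2\big\},\qquad\lambda=0,1,$$
are disjoint and are determined by $((S_i)_i,Y)$.

Let $\epsilon_\lambda=\mathbb P_\lambda(x|\hat f-f_\sigma(x)|\ge c_1D_n/4)$. Since $L^{1/4}=o(D_n)$, Lemma 1(b) gives, uniformly in $\hat f$,
$$\epsilon_0\ge\tfrac25-\mathbb P_0(E_0)-o(1),\qquad \epsilon_1\ge\mathbb P_1(E_0)-o(1)\ge\mathbb P_0(E_0)-\tfrac1{10}-o(1).$$
Hence $\epsilon_0\vee\epsilon_1\ge3/20-o(1)$. As $D_n\asymp n^{-3/56}$, the theorem follows. *Q.E.D.*

### 5.2 Proof of Theorem 2

We use the notation of Section 3.2 and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$. Averages over $I_i$ are denoted by $\bar c_i$, $\overline{\sigma^2_i}$ and $\overline{\gamma^2_i}$. By Itô's formula, for $s\le t$,
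$$|\mathbb E[c_t-c_s\mid\mathcal F_s]|+\mathbb E[(c_t-c_s)^2\mid\mathcal F_s]\le C(t-s). \tag{5.11}$$
By a change of variables, $f_c$ satisfies Assumption 4 with another constant and vanishes outside a fixed compact set. In particular $\sup_y\mathbb Ef_c(y)\le C$.

We may assume that, surely and for all $j$,
$$T_{j+m}-T_j\le Cm/n,\qquad T_{j+3m}-T_j\ge m/(Cn). \tag{5.12}$$
Indeed, by Assumption 1 and Burkholder's inequality, $T_{j+m}-T_j$ falls outside $[m/(2Kn),\,2K_1m/n]$ with probability $O(n^{-q})$ for every $q$. Let $\tau$ be the stopping time at which such a violation first becomes known. A union bound over $j\le 4Kn$ gives $\mathbb P(\tau\le1)\to0$ uniformly. Replace the sampling times from $\tau$ onwards by $\tau,\tau+1/n,\dots$. The new times are stopping times and satisfy (5.12).

From now on we use (5.12) in place of Assumption 1. It suffices to show that
$$\mathbb E|\hat f_c-f_c(y_*)|\le CL^{3/14}.$$

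We need the following consequence of Theorem 1.1 of Shao (1995). If centered variables $\xi_j$, not necessarily stationary, have $\rho$-mixing coefficients $O(k^{-4})$, then for $q\ge2$,
$$\Big\|\sum_{j\le N}\xi_j\Big\|_q\le C_q\sqrt N\max_j\|\xi_j\|_q. \tag{5.13}$$

**Lemma 5.** *The variables $\hat c_i$ and $\tilde c_i$ are bounded by $Cn^{1/10}$, and*
$$|\mathbb E_i(\hat c_i-\bar c_i)|\le CL^{3/4},\qquad\mathbb E_i(\hat c_i-\bar c_i)^2\le CL .$$
*Moreover $\tilde c_i-\bar c_i=e_i+\eta_i+r_i$. Here $e_i$ is $\mathcal F_{t_{i+1}}$-measurable, while $\eta_i$ and $r_i$ depend only on $\mathcal F_{t_{i+1}}$ and the $\chi_j$ used in cell $i$. They satisfy*
$$\mathbb E_ie_i^2\le CL/J,\qquad\mathbb E[\eta_i\mid\mathcal F_\infty]=0,\qquad\mathbb E[\eta_i^4\mid\mathcal F_\infty]\le C(LJ^3)^2,$$
$$\mathbb E_i|r_i|\le CL^{3/4},\qquad\|r_i\|_2\le Cn^{1/10}.$$

**Proof.** Norms in this proof are conditional on $\mathcal F_{t_i}$ unless stated otherwise. Fix $k\in\{k_1,k_2\}$ and put $h=k/n$. By (5.12), a group lasts at most $Ch$, and the cell meets at most $CL/h$ groups. Hence $|\hat S_i(k)|\le Cu^2/h\le Cn^{1/10}$.

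Continue the grouping beyond $t_{i+1}$. Let $G_j(s)$ be the fraction of the sampling times in group $j$ that are strictly less than $s$. Set
$$g_j=G_{j-1}-G_{j+1},\qquad\tilde g_j=G_{j-3}-G_{j+3}.$$
These weights are predictable. They satisfy $g_j\tilde g_j=g_j$, and $\sum_{j\ge5}g_j=2$ after the first five groups.

The two differences in $\hat S_i(k)$ equal $\int g_j\,dX+\epsilon_j$ and $\int\tilde g_j\,dX+\tilde\epsilon_j$, where $\epsilon_j$ and $\tilde\epsilon_j$ are differences of noise averages. By (5.13), the $L_q$ norms of these noise terms given $\mathcal F_\infty$ are at most $C_qk^{-1/2}$. Put
$$x_j=\int_0^{t_{i+1}}g_j\sigma\,dW,\qquad\tilde x_j=\int_0^{t_{i+1}}\tilde g_j\sigma\,dW .$$
Their $L_q$ norms are at most $C_q\sqrt h$. Let $\Omega_i$ be the event that they are all bounded by $n^{1/400}\sqrt h$. Its complement has probability $O(n^{-q})$ for every $q$. Define
$$e=\frac1{2L}\sum_{j\ge5}\Big(x_j\tilde x_j-\int_0^{t_{i+1}}g_j\sigma^2ds\Big),$$
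$$\eta=\frac{1_{\Omega_i}}{2L}\sum_{j=5}^{p-3}\big(x_j\tilde\epsilon_j+\tilde x_j\epsilon_j+\epsilon_j\tilde\epsilon_j-\mathbb E[\epsilon_j\tilde\epsilon_j\mid\mathcal F_\infty]\big),$$
and $r=\hat S_i(k)-\overline{\sigma^2_i}-e-\eta$.

Within each residue class of $j$ modulo 7, the summands of $e$ are martingale differences. Hence $\mathbb E_ie=0$ and $\mathbb E_ie^2\le Ch/L$. This is $O(L)$ for $k_1$ and $O(L/J)$ for $k_2$.

Given $\mathcal F_\infty$, the summands of $\eta$ are centered and $\rho$-mixing, with $L_4$ norms at most $C(k^{-1}+(|x_j|+|\tilde x_j|)k^{-1/2})$. Summing covariances gives $\mathbb E_i\eta^2\le Cn/(Lk^3)$. This is $O(L)$ for $k_1$ and $O(LJ^3)$ for $k_2$. For $k_2$ we have $|x_j|+|\tilde x_j|\le Ck^{-1/2}$ on $\Omega_i$, so (5.13) gives the fourth-moment bound.

The remainder $r$ has three sources.

1. The edges of the cell, including at most five unfinished summands of $e$, contribute at most $Cn^{1/200}h/L\le Cu$ on $\Omega_i$.

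2. The means $\mathbb E[\epsilon_j\tilde\epsilon_j\mid\mathcal F_\infty]=O(\rho_k/k)$ contribute $O(nk^{-6})$. The complement of $\Omega_i$, and the event that some $|x_j+\epsilon_j|$ or $|\tilde x_j+\tilde\epsilon_j|$ exceeds $u$, contribute $O(n^{-q})$ in $L_2$.

3. Drift and jumps contribute at most $(Cu/L)\sum_j(v_j\wedge2u)$, where $v_j$ is their total variation on the support of $\tilde g_j$. Given the past at the start of that support, $v_j\wedge2u$ has mean at most $Ch$ and second moment at most $Cuh$. Centering within the residue classes bounds this contribution in $L_2$ by $C(u+u^{3/2}L^{-1/2})$.

Since $u\le CL^{9/10}$, we get $\|r\|_2\le CL^{3/4}$. This proves the lemma for $Z=\sigma$.

For $Z=\varphi$, we first show that $\mathbb E_i|\hat\gamma_i^2-\overline{\gamma^2_i}|\le CL$. Truncation to $[K^{-2},K^2]$ only reduces the error. Arrange the sum defining $\hat\gamma_i^2$ in batches of $m$ terms. By (5.12) there are at most $CnL/m$ batches, each of total duration at most $Cm/n$.

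Replace $Y_{j+m}-Y_j$ by $\gamma_{T_j}(\chi_{j+m}-\chi_j)$. By Doob's inequality on each batch, the cost in $L_1$ is at most $C(m/n)^{1/2}$. Given $\mathcal F_\infty$, the resulting statistic has variance at most $Cm/(nL)\le CL^2$ and mean
$$L^{-1}\sum_j(T_{j+1}-T_j)\gamma_{T_j}^2+O(\rho_m).$$
This mean differs from $\overline{\gamma^2_i}$ by at most $C\big((m/n)^{1/2}+k_2/(nL)+\rho_m\big)\le CL$ in $L_1$. The claim follows. By boundedness, it also gives $\mathbb E_i(\hat\gamma_i^2-\gamma_{t_i}^2)^2\le CL$.

Now write
$$\frac{\hat S_i(k)}{\hat\gamma_i^2}-\bar c_i=\frac{e+\eta}{\gamma_{t_i}^2}+\Big\{\frac r{\hat\gamma_i^2}+(e+\eta)\Big(\frac1{\hat\gamma_i^2}-\frac1{\gamma_{t_i}^2}\Big)+\Big(\frac{\overline{\sigma^2_i}}{\hat\gamma_i^2}-\bar c_i\Big)\Big\}.$$
The difference $\overline{\sigma^2_i}-\bar c_i\overline{\gamma^2_i}$ is the cell average of $(c-\bar c_i)(\gamma^2-\overline{\gamma^2_i})$. So the last term in braces is bounded and is $O(L)$ in $L_1$. The middle term is $O(LJ^{3/2})=O(L^{11/14})$ in $L_1$, and it is bounded by $C|e+\eta|$. Taking the braces as the new remainder proves the lemma. *Q.E.D.*

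**Proof of Theorem 2.** *Step 1: decoupling.* No statistic uses the first $k_2$ observations of its cell. Given $\mathcal F_\infty$, the maximal correlation between the noise used before a cell and the noise used from that cell onwards is therefore at most $\rho=\rho_{k_2}\le Cn^{-13/7}$.

In particular, let $V$ depend on $\mathcal F_t$ and on the noise used in cells that end by time $t$. Let $V'$ depend on $\mathcal F_\infty$ and on the noise used in later cells. Then
$$\big|\mathbb E[VV']-\mathbb E\big[V\,\mathbb E[V'\mid\mathcal F_t]\big]\big|\le\rho\|V\|_2\|V'\|_2. \tag{5.14}$$
Each use of these facts below causes a total error of at most $C\rho\,\delta^{-4}n^{2/5}\le C/n$ in a first or second moment. We omit these errors.

*Step 2: localization.* Let $\omega(y)=(1+|y-y_*|/\delta)^{-1}$ and $\omega_i=\omega(c_{t_{i-1}})$. Then
$$|\omega(z)-\omega(y)|\le\omega(z)\,\omega(y)\,|z-y|/\delta. \tag{5.15}$$
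Because $\mathbb Ef_c$ is bounded and compactly supported,
$$\mathbb E\int_0^1\omega(c_t)^2dt\le C\delta,\qquad\mathbb E\int_0^1\omega(c_t)\,dt\le C\delta\log n. \tag{5.16}$$
The same bounds hold for $L\sum_i\mathbb E\omega_i^q$ with $q=2$ and $q=1$. To see this, compare $c_{t_{i-1}}$ with $c_s$ for $s\in I_{i-2}$, using (5.11), (5.15) and $L\le\delta^2$; the term $i=1$ adds at most $L$. By Lemma 5 and (5.15), they then hold for $L\sum_i\mathbb E\omega(a_i)^q$ as well.

We also have
$$|F[y,z]|\le\frac{C\omega(y)}{\delta^2},\qquad|F[y,y,z]|\le\frac{C\omega(y)^2}{\delta^3},\qquad|F[y,y,z,z']|\le\frac{C\omega(y)^2}{\delta^4}. \tag{5.17}$$
For $|y-y_*|\le2\delta$ this is the mean value theorem. Otherwise it follows from $F[y,z]=F(z)/(z-y)$ and $F[y,y,z]=F(z)/(z-y)^2$.

*Step 3: decomposition.* By Assumption 4,
$$\mathbb E\Big|\int_L^{1-L}F(c_t)\,dt-f_c(y_*)\Big|\le C(\delta^{1/2}+L/\delta)\le CL^{3/14}.$$
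Put $D_i=F[a_i,d_i]-F'(a_i)$. The identity
$$F(a)+F[a,d](z-a)-F(z)=(z-a)(d-z)^2F[z,z,a,d]+\big(F'(z)-F[a,z]\big)(d-z)$$
gives $\hat f_c-\int_L^{1-L}F(c_t)\,dt=R_1+R_2+R_3+R_4$, where
$$\begin{aligned}R_1&=\sum_i\int_{I_i}(c_t-a_i)(d_i-c_t)^2F[c_t,c_t,a_i,d_i]\,dt,&\qquad R_3&=L\sum_iF'(a_i)(\hat c_i-\bar c_i),\\R_2&=\sum_i\int_{I_i}\big(F'(c_t)-F[a_i,c_t]\big)(d_i-c_t)\,dt,&R_4&=L\sum_iD_i(e_i+\eta_i+r_i).\end{aligned}$$

*Step 4: the terms $R_1$, $R_2$ and $R_3$.* For $t\in I_i$, Lemma 5 and (5.11) give
$$|\mathbb E[d_i-c_t\mid\mathcal F_t]|\le CL^{3/4},\qquad\mathbb E[(d_i-c_t)^2\mid\mathcal F_t]\le CL .$$
By (5.15), $\omega(c_t)^2\le\omega_i^2+2\omega_i|c_t-c_{t_{i-1}}|/\delta$. Using (5.14) and (5.17), and then conditioning on $\mathcal F_{t_{i-1}}$,
$$\mathbb E|R_1|\le\frac{CL}{\delta^4}\sum_i\int_{I_i}\mathbb E\big[\omega(c_t)^2|c_t-a_i|\big]dt\le\frac{CL}{\delta^4}\big(\delta\sqrt L+L\log n\big)\le CL^{3/14}.$$

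In $R_2$, center $d_i-c_t$ at its mean given $\mathcal F_t$. In $R_3$, center $\hat c_i-\bar c_i$ at its mean given $\mathcal F_{t_i}$. The multipliers are bounded by $C\delta^{-2}\omega(c_t)$ and $C\delta^{-2}\omega(a_i)$, respectively. The means therefore contribute at most $CL^{3/4}\delta^{-1}\log n$.

By (5.14), centered summands whose indices differ by at least three are orthogonal, up to the omitted error. The second moments of the centered summands add up to at most $CL^2\delta^{-3}$. Thus
$$\mathbb E|R_2|+\mathbb E|R_3|\le C\big(L^{9/28}\log n+L^{5/14}\big)\le CL^{3/14}.$$

*Step 5: the term $R_4$.* Since $|D_i|\le C\delta^{-2}\omega(a_i)$, inequality (5.14) shows that the $r_i$ contribute at most $CL^{3/4}\delta^{-1}\log n$.

Let $E_i=\{|a_i-c_{t_{i-1}}|>\delta/(2\omega_i)\}$. Given $\mathcal F_{t_{i-1}}$, this event has probability at most $C\omega_i^2L/\delta^2$. Outside it, $\omega(a_i)\le2\omega_i$. As $D_i=F[a_i,a_i,d_i](d_i-a_i)$, we obtain
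$$|D_i|\le C\delta^{-3}\omega_i^2|d_i-a_i|+C\delta^{-2}1_{E_i},\qquad\mathbb ED_i^2\le CL\delta^{-6}\,\mathbb E\omega_i^2. \tag{5.18}$$
The event $E_i$ depends only on $\mathcal F_{t_i}$ and $\chi$, while $e_i$ is $\mathcal F_\infty$-measurable. Hence
$$L\sum_i\mathbb E|D_ie_i|\le C\Big(\frac{\sqrt L}{\delta^3}+\frac L{\delta^4}\Big)\sqrt{\frac LJ}\ L\sum_i\mathbb E\omega_i^2\le\frac{CL}{\delta^2\sqrt J}=CL^{3/14}.$$

It remains to treat the $\eta_i$. We have $F[a,d]=\int_0^1F'(a+s(d-a))\,ds$. By Fourier inversion, $D_i$ is thus an integral of products $\phi(a_i)\phi'(d_i)$ of two unimodular functions, against a deterministic complex measure of total variation at most $C\delta^{-2}$.

The variables $a_i$, $\eta_i$ and $d_i$ use the noise of cells $i-1$, $i$ and $i+1$, respectively. Condition on $\mathcal F_\infty$, and apply the correlation bound of Step 1 on both sides of cell $i$. Since $\eta_i$ is conditionally centered and has bounded conditional fourth moment, we obtain, up to errors $O(\rho\,\delta^{-4})$,
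$$\mathbb E[D_j\eta_jD_i\eta_i\mid\mathcal F_\infty]=0\quad(j\le i-3),\qquad\mathbb E[D_i^2\eta_i^2\mid\mathcal F_\infty]=\mathbb E[D_i^2\mid\mathcal F_\infty]\,\mathbb E[\eta_i^2\mid\mathcal F_\infty].$$
By Lemma 5 and (5.18),
$$\mathbb E\Big(L\sum_iD_i\eta_i\Big)^2\le CL^2\cdot LJ^3\sum_i\mathbb ED_i^2\le\frac{CL^3J^3}{\delta^5}=CL^{3/7}.$$

Steps 3–5 give $\mathbb E|\hat f_c-f_c(y_*)|\le CL^{3/14}\le Cn^{-3/56}$. Markov's inequality and the change of variables from $c$ to $Z$ complete the proof. *Q.E.D.*
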